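\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand*{\remaend}{\hfill\text{$\diamond$}}
\numberwithin{equation}{section}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Jc}{\mathbb{I}}
\newcommand*{\filF}{\mathscr{F}}
\newcommand*{\defined}{\triangleq}
\renewcommand*{\epsilon}{\varepsilon}

\begin{document}

\title[GPD Processes and Exact Estimation]{Generalized Pareto Processes\linebreak and Exact Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Desmettre, de Kock, Ruckdeschel and Seifried introduced the autoregressive generalized Pareto (ARGP) process and estimated its three parameters at rate $n^{-1/2}$ for shapes $\xi>-1/2$.
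We show that for every real $\xi\neq1$ all three parameters can be recovered without error, at a stopping time with mean at most $4/\beta$, where $\beta$ is the dependence parameter.
This stopping time is optimal path by path: at almost every parameter, no error-free procedure stops earlier.
For fixed sample size, the probability of error decays exponentially, with the best possible exponent.
At $\xi=1$ the shape and $\beta$ are still recovered exactly, while the scale is a regular parameter, which we estimate efficiently.
Moreover, exact recovery is stable under rounding, and it extends to the truncated process, where it also yields the unknown threshold.
\end{abstract}

\maketitle

%-----------------------------------------------------------------------------------
\section{Introduction}
%-----------------------------------------------------------------------------------

\paragraph{\textit{Motivation: Inference for ARGP Processes.}}
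The ARGP process was proposed by \citet{DKRS} as a model for redemptions from mutual funds.
It is a stationary Markov chain whose marginal law is a generalized Pareto distribution (GPD) with shape $\xi$ and scale $\sigma$, and whose serial dependence is governed by a probability $\beta$.
The main result of that paper, Theorem~5.1, treats $\xi>-1/2$.
It estimates $(\xi,\sigma)$ from the marginal likelihood and $\beta$ from the frequency of decreases, and states that these estimators are strongly consistent and jointly asymptotically normal.
For the truncated version of the process, the threshold is taken as known.

This article determines how well the parameters can be estimated from the path as a whole.

\paragraph{\textit{Exact Estimation and Build-up Curves.}}
A positive fraction of the pairs $(X_{t-1},X_t)$ lies on a curve that depends on the parameters, but the observer is not told which pairs these are.
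Our rule is to wait until some curve of the model passes through four observed pairs, and to report its parameters.
Theorem~\ref{main} shows that this rule almost surely finds the true curve, for every real $\xi$.
The curve determines all three parameters unless $\xi=1$.
Thus an error of order $n^{-1/2}$ is replaced by an error that is zero outside an event of exponentially small probability, and the restriction $\xi>-1/2$ disappears.
The theorem also shows that neither the stopping time nor the exponent can be improved, and it settles the case $\xi=1$.

Two facts carry the proof.
First, distinct curves of the model meet in at most three points.
Second, almost surely no false curve passes through four observed pairs.
The latter needs care because the pairs are not in general position: consecutive pairs share a coordinate, and whole stretches of the path are functions of one random variable.

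\paragraph{\textit{Related Work.}}
The idea that an atom in the transition law can reveal a parameter exactly is well known for linear dynamics.
\citet{GL80} noticed it for the exponential autoregressive process, and \citet{DR89} for max-ARMA processes.
For minification processes, which include the Pareto process of \citet{YAR88}, see \citet{AB92} and \citet{BJ03}; asymptotically normal estimators for the Pareto process are studied by \citet{Fe12}.
In these models the atom lies on a straight line, whose slope shows up as a repeated ratio of observations.
The case $\xi=1$ of the ARGP process is of this kind, and exact recovery of $\beta$ is classical when $\xi=1$ is known in advance.
For $\xi\ne1$ the curve is nonlinear and encodes the marginal parameters as well.
We know of no result for this case beyond \citet{DKRS}.

There is also a general theory of identification in analytic families.
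\citet{So02} shows that $2r+1$ generic experiments identify $r$ parameters, and \citet{BHOT26} prove a zero-one law for identification from a single input.
These results concern generic inputs whose responses are all known to obey the model equation.
Neither condition holds here.

\paragraph{\textit{Organization of the Article.}}
Section~\ref{SectPaths} recalls the process and collects the path properties we use.
Section~\ref{SectCurves} studies the build-up curves and excludes false ones.
Section~\ref{SectEst} contains the main theorem, followed by the results on rounded data and on the threshold.
Section~\ref{SectConcl} concludes.

%-----------------------------------------------------------------------------------
\section{Path Features of the ARGP Process}\label{SectPaths}
%-----------------------------------------------------------------------------------

\paragraph{\textit{Marginals and Dynamics.}}
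Let $\theta=(\xi,\sigma,\beta)$ range over
\[
\Theta\defined\R\times(0,\infty)\times(0,1).
\]
The omitted values $\beta=0$ and $\beta=1$ give an i.i.d.\ and a constant sequence.
On $D_\theta\defined\{x>0:\sigma+\xi x>0\}$ the GPD has cdf $G(x)=1-(1+\xi x/\sigma)^{-1/\xi}$, read as $1-e^{-x/\sigma}$ for $\xi=0$.
Define $f=f_\theta$ by
\begin{equation}\label{odds}
\frac{G(f(x))}{1-G(f(x))}=\frac1\beta\,\frac{G(x)}{1-G(x)},\qquad x\in D_\theta.
\end{equation}
This is an increasing analytic diffeomorphism of $D_\theta$ with $f(x)>x$.
We write $f^j$, $j\in\mathbb Z$, for its iterates.
Its graph $\Gamma_\theta$ is called a \textit{build-up curve}.

\begin{definition}[ARGP Process; \citealp{DKRS}]
Let $X_0,\epsilon_1,\epsilon_2,\ldots\sim G$ and $U_1,U_2,\ldots\sim{\rm Bernoulli}(\beta)$ be independent.
The ARGP process is given by
\[
X_t\defined U_tf(X_{t-1})+(1-U_t)\min\{f(X_{t-1}),\epsilon_t\},\qquad t\in\N.
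\]
Its law is denoted by $P_\theta$.
\end{definition}

By \eqref{odds}, $P(X_1>x)=P(f(X_0)>x)[1-(1-\beta)G(x)]=1-G(x)$, so the chain is stationary.
Every transition law has a component with positive density near $0$.
Hence there are no two disjoint absorbing sets, and the chain is ergodic.

\paragraph{\textit{Climbs, Resets and Runs.}}
Put $\Pi_t\defined(X_{t-1},X_t)$.
We call $t$, or the point $\Pi_t$, a \textit{climb} if $\Pi_t\in\Gamma_\theta$, and a \textit{reset} otherwise.
At a reset, $U_t=0$ and $X_t=\epsilon_t<f(X_{t-1})$.
The resets cut $X_0,\ldots,X_n$ into \textit{runs} of the form $x,f(x),\ldots,f^j(x)$ with $j\geq0$.

Let $S\subset\{1,\ldots,n\}$.
On the event that $S$ is the set of climbs up to time $n$, the starting values of the runs have Lebesgue density
\begin{equation}\label{density}
G'(x_0)\prod_{t\in S}\bigl[1-(1-\beta)G(x_t)\bigr]
\prod_{t\notin S}(1-\beta)G'(x_t)\,\Jc\bigl(x_t<f(x_{t-1})\bigr),
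\end{equation}
where $1\le t\le n$ and $x_t=f(x_{t-1})$ for $t\in S$.
In particular, the $X_t$ are almost surely distinct.

\begin{remark}
An increase need not be a climb, since the event $\{U_t=0,\ X_{t-1}<\epsilon_t<f(X_{t-1})\}$ has positive probability.
This corrects equation~(3.5) of \citet{DKRS}, and it is the reason why one cannot simply interpolate the first three increases. \remaend
\end{remark}

\paragraph{\textit{Waiting Times.}}
The next lemma is needed only in Sections~\ref{SectRound} and~\ref{SectThresh}.
Its proof uses a weight function in the manner of \citet{HM11}.
Let $Z_t\defined G(X_t)/(1-G(X_t))$, and let $\{\filF_t\}$ be a filtration to which $\{X_t\}$ is adapted and such that $(U_{t+1},\epsilon_{t+1})$ is independent of $\filF_t$.

\begin{lemma}\label{wait}
Let $A_t\in\filF_t$.
Suppose that for each $z>0$ there are $N\in\N$ and $p>0$ such that $P(A_{t+1}\cup\dots\cup A_{t+N}\mid\filF_t)\geq p$ on $\{Z_t\geq z\}$ for all $t$.
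Then $P(A_1^c\cap\dots\cap A_n^c)\leq Ce^{-cn}$ for some $C,c>0$.
The constants are uniform on any compact subset of $\Theta$ on which $N$ and $p$ are uniform.
\end{lemma}
\begin{proof}
Fix $r\in[\sqrt\beta,1)$ and put $\zeta_t\defined Z_t^{-1/2}$.
Then $\E\zeta_0=\pi/2$, and $\zeta_t$ is at most $r\zeta_{t-1}$ plus an independent copy of $\zeta_0$.
Hence $\E[\zeta_{t+N}\mid\filF_t]\leq r\zeta_t+B$ for all $N\ge1$, where $B\defined\pi/(2-2r)$.
Let $L\defined2B/(1-r)$, take $N$ and $p$ for $z=L^{-2}$, and set $e\defined p/(2B)$.
With $J_t\defined\Jc(A_1^c\cap\dots\cap A_t^c)$ we get
\begin{align*}
\E[J_{t+N}(1+e\zeta_{t+N})\mid\filF_t]&\leq J_t\bigl(1-p\,\Jc(\zeta_t\leq L)+er\zeta_t+eB\bigr)\\
&\leq\varrho\,J_t(1+e\zeta_t),
\end{align*}
where $\varrho<1$ is the largest of $1-p/2$, $r$ and $(1+eL(1+r)/2)/(1+eL)$.
Iterating gives the claim.
\end{proof}

%-----------------------------------------------------------------------------------
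\section{Curves Matching the Observations}\label{SectCurves}
%-----------------------------------------------------------------------------------

\subsection{Intersections of Build-up Curves}

\paragraph{\textit{An Enlarged Family.}}
For $k,a\in\R$ and $x\geq0$ with $1+kx>0$, set
\[
\ell_k(x)\defined\int_0^x\frac{ds}{1+ks},\qquad E_a(t)\defined\int_0^te^{as}\,ds,\qquad z_{k,a}(x)\defined E_a(\ell_k(x)).
\]
The function $z=z_{k,a}$ is jointly analytic in $(k,a,x)$.
With $\kappa\defined a-k$ it satisfies
\begin{equation}\label{ode}
(1+kx)z'=1+az>0,\qquad \frac{z''}{z'}=\frac{\kappa}{1+kx}.
\end{equation}
If $\kappa=0$, then $z(x)=x$.
For $\eta=(k,a,b)$ with $b>1$ let
\[
\Phi(\eta;x,y)\defined z_{k,a}(y)-b\,z_{k,a}(x).
\]
For $\eta=(\xi/\sigma,1/\sigma,1/\beta)$ we have $z=\sigma G/(1-G)$, so $\Gamma_\theta$ is the curve $\Phi=0$ with the origin removed.
Thus the build-up curves correspond to $a>0$, and $\xi=1$ corresponds to $\kappa=0$.
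We allow $a\leq0$ in order to use analytic continuation.

\paragraph{\textit{Counting Common Points.}}
We count intersections by repeated use of Rolle's theorem, as in the theory of fewnomials \citep{Kh91}.
The constant $d$ below will account for a threshold.

\begin{proposition}\label{count}
For $i=1,2$ let $z_i=z_{k_i,a_i}$, $\kappa_i=a_i-k_i$ and $b_i>1$, and let $d\in\R$.
Exclude the case
\begin{equation}\label{trivial}
d=0,\quad b_1=b_2,\quad\text{and}\quad\bigl[(k_1,a_1)=(k_2,a_2)\ \text{ or }\ \kappa_1=\kappa_2=0\bigr].
\end{equation}
Then the system
\[
z_1(y)=b_1z_1(x),\qquad z_2(y)=b_2z_2(x)+d
\]
has at most four solutions with $x,y$ in the common domain of $z_1$ and $z_2$.
If $k_2\leq\min\{0,k_1\}$, it has at most three.
\end{proposition}
\begin{proof}
Use $w=z_1(x)\in[0,w^\ast)$ as coordinate on the common domain, and write $b=b_1$ and $\psi\defined z_2\circ z_1^{-1}$.
Solutions correspond to zeros of
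\[
\Delta(w)\defined\psi(bw)-b_2\psi(w)-d,\qquad 0\leq w<w^\ast/b.
\]
By \eqref{ode},
\[
\frac{\psi''}{\psi'}=\frac{M}{1+a_1w},\qquad\text{where}\quad M\defined\kappa_2R-\kappa_1,\quad R\defined\frac{1+k_1x}{1+k_2x}.
\]
The zeros of $\Delta'$ are the points where $\log\psi'(bw)-\log\psi'(w)$ equals $\log(b_2/b)$.
The derivative of this difference vanishes at $w>0$ if and only if
\begin{equation}\label{Feq}
F(bw)=F(w),\qquad\text{where}\quad F(w)\defined\frac{w}{1+a_1w}\,M(w).
\end{equation}
By Rolle's theorem, applied twice, it suffices to show that \eqref{Feq} has at most two positive solutions, and at most one if $k_2\leq\min\{0,k_1\}$.
Note that $w/(1+a_1w)$ is strictly increasing.

If $M\equiv0$ we argue directly.
Then the bracket in \eqref{trivial} holds, $\psi$ is the identity, and $\Delta(w)=(b_1-b_2)w-d$ has at most one zero.
If $M$ is a nonzero constant, $F$ is strictly monotone and \eqref{Feq} has no positive solution.

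Otherwise $\kappa_2\neq0$, $k_1\neq k_2$, and $M$ is strictly monotone.
Let $w_0$ be its zero in $[0,w^\ast)$, and put $w_0=w^\ast$ if there is none.
Beyond $w_0$ the function $F$ is strictly monotone, with sign opposite to its sign on $(0,w_0)$.
So every positive solution of \eqref{Feq} has $bw<w_0$, and we may assume $w_0>0$.
On $[0,w_0)$ put $m\defined1/M$ and $H\defined(1+a_1w)m$.
Then \eqref{Feq} says that $w$ is a zero of
\[
\Psi(w)\defined H(bw)/b-H(w).
\]
By \eqref{ode},
\[
(1+a_1w)\frac{dR}{dw}=(1+k_1x)\frac{dR}{dx}=k_1R-k_2R^2.
\]
Hence $(1+a_1w)M'$ is a polynomial of degree at most two in $M$.
It follows that
\[
H'=a_1m-(1+a_1w)M'm^2=p_0+p_1m+p_2m^2
\]
for some constants $p_0,p_1,p_2$, and therefore
\[
\Psi'(w)=\bigl[m(bw)-m(w)\bigr]\bigl[p_1+p_2\bigl(m(bw)+m(w)\bigr)\bigr].
\]
If $p_1=p_2=0$, then $\Psi\equiv(1/b-1)H(0)\neq0$.
If not, $\Psi'$ has at most one zero, because $m$ is strictly monotone.
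In both cases $\Psi$ has at most two zeros.

Finally let $k_2\leq0$ and $k_2<k_1$.
Then $R$, and with it $|M|$, tends to infinity as $w\uparrow w^\ast$.
If $M$ has no zero, $|M|$ is thus increasing and \eqref{Feq} has no positive solution.
If $0<w_0<w^\ast$, suppose that $M>0$ on $[0,w_0)$; the other sign is symmetric.
Then $\Psi(0)<0$ and $\Psi(w)\to+\infty$ as $w\uparrow w_0/b$.
Since $\Psi'$ has at most one zero, $\Psi$ has exactly one.
\end{proof}

For $d=0$ the origin is always a solution, and so we obtain:

\begin{corollary}\label{three}
We have $\Gamma_\theta=\Gamma_{\theta'}$ if and only if $\theta=\theta'$, or $\xi=\xi'=1$ and $\beta=\beta'$.
Distinct build-up curves have at most three common points, and at most two unless both shapes are positive.
\end{corollary}

\subsection{Interpolation by Build-up Curves}

\paragraph{\textit{Curves through Two and Three Points.}}
The members of the enlarged family through two given points form a connected analytic family, which we call the \textit{pencil} through these points.

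\begin{lemma}\label{pencil}
Let $(x_1,y_1)$ and $(x_2,y_2)$, $x_1<x_2$, lie on a build-up curve.
\begin{enumerate}
\item[(a)] The parameters $\eta$ with $\Phi(\eta;x_i,y_i)=0$ for $i=1,2$ are exactly
\[
\eta(k)=(k,a(k),b(k)),\qquad k\in I,
\]
where $I\subset(-1/y_2,\infty)$ is an open interval containing negative numbers, and $a(\cdot)$ and $b(\cdot)$ are analytic.
\item[(b)] If the two points lie on a build-up curve with $\xi=1$, they lie on no other build-up curve.
\end{enumerate}
Moreover, at most countably many build-up curves pass through any three distinct points.
\end{lemma}
\begin{proof}
For $k>-1/y_2$ put $s_i\defined\ell_k(x_i)$ and $\delta_i\defined\ell_k(y_i)-s_i>0$.
Since $z(y_i)/z(x_i)=1+E_a(\delta_i)/E_{-a}(s_i)$, a common value of $b$ exists if and only if
\begin{equation}\label{aeq}
\frac{E_a(\delta_2)}{E_a(\delta_1)}=\frac{E_{-a}(s_2)}{E_{-a}(s_1)}.
\end{equation}
For $0<s<t$, the derivative of $\log(E_a(t)/E_a(s))$ in $a$ is the difference of the means of the densities proportional to $e^{av}$ on $[0,t]$ and on $[0,s]$, so it is positive.
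The ratio itself increases from $1$ to $\infty$ as $a$ runs through $\R$.
As $s_1<s_2$, equation \eqref{aeq} is therefore solvable if and only if $\delta_2>\delta_1$.
The solution is then unique, and analytic in $k$ by the implicit function theorem.
The condition $\delta_2>\delta_1$ is equivalent to
\[
(x_1+y_2-x_2-y_1)+k(x_1y_2-x_2y_1)>0.
\]
The left side is affine in $k$ and equals $(y_2-x_2)(1-y_1/y_2)>0$ at $k=-1/y_2$.
This proves (a).
In the situation of (b), $a=k$ solves \eqref{aeq} for every $k$, so (b) follows from uniqueness.

Given three distinct points on a build-up curve, take the pencil through the outer two and let $(x,y)$ be the middle one.
The function $k\mapsto\Phi(\eta(k);x,y)$ is analytic on $I$.
If it is not identically zero, it has countably many zeros.
If it is identically zero, choose $k_-<0$ in $I$.
Counting the origin, every member of the pencil then shares four points with the member $\eta(k_-)$.
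By the second part of Proposition~\ref{count}, the two are related by \eqref{trivial}.
This leaves at most one build-up curve.
\end{proof}

\paragraph{\textit{Local Independence.}}
Fix $\theta$, let $\eta$ be the corresponding parameter, and define
\[
v(x)\defined(\nabla_\eta\Phi)(\eta;x,f(x))\in\R^3,\qquad x\in D_\theta.
\]
By implicit differentiation, the gradient of $f(x)$ with respect to $\eta$ is $-v(x)/z'(f(x))$.

\begin{lemma}\label{indep}
Let $\xi\neq1$, and let $x_1,x_2,x_3\in D_\theta$ be distinct with $2+\kappa b\,z(x_i)>0$.
Then $v(x_1),v(x_2),v(x_3)$ are linearly independent.
In particular, this holds for all sufficiently small distinct $x_i$, locally uniformly in $\theta$.
\end{lemma}
\begin{proof}
Let $(\dot k,\dot a,\dot b)$ be orthogonal to the three vectors, and put $\dot\kappa=\dot a-\dot k$.
Write the derivative of $z_{k,a}(x)$ in the direction $(\dot k,\dot a)$ as $\chi(w)$, where $w=z(x)$.
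The function $\chi(bw)-b\chi(w)-\dot bw$ vanishes at $0$ and at the three points $w_i=z(x_i)$.
Its second derivative therefore has two zeros in $(0,\max w_i)$.
At these zeros $F(bw)=F(w)$, where now $F(w)\defined w\chi''(w)$.
Differentiating the second identity of \eqref{ode} in the parameters gives
\[
F=\dot\kappa\,r-\kappa\dot k\,rs,\qquad\text{where}\quad r\defined\frac{w}{1+aw},\quad s\defined\frac{x}{1+kx}.
\]
By \eqref{ode} again, $ds/dr=z'$ and $d^2s/dr^2=\kappa(1+aw)z'$.
Hence
\[
\frac{d^2(rs)}{dr^2}=(2+\kappa w)z'>0\qquad\text{for }0\le w\le b\max w_i.
\]
If $\dot k\neq0$, then $F$ is strictly convex or strictly concave in $r$.
The slope of its chord between $r(w)$ and $r(bw)$ is then strictly monotone in $w$ and cannot vanish twice.
So $\dot k=0$ and $F=\dot\kappa r$, which forces $\dot\kappa=0$.
Thus $\dot a=0$ and $\chi\equiv0$, and finally $\dot b=0$.
\end{proof}

\subsection{Excluding False Curves}

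The following result holds at every parameter, with no exceptional set.

\begin{proposition}\label{nofalse}
For every $\theta\in\Theta$, $P_\theta$-almost surely no build-up curve other than $\Gamma_\theta$ contains four of the points $\Pi_1,\Pi_2,\ldots$
\end{proposition}
\begin{proof}
Fix $n$, the set $S$ of climbs, and four \textit{selected} times in $\{1,\ldots,n\}$.
The path is parametrized by one value from each run.
Let $B$ be the set of these values for which $X_0,\ldots,X_n$ are distinct and the selected points lie on a build-up curve $\Gamma'\neq\Gamma_\theta$.
This is a projection of a locally closed set, hence $\sigma$-compact.
By \eqref{density} it suffices to show that $B$ is Lebesgue null.
By Fubini's theorem, it is enough to find one run that has only countably many admissible values, for almost all values of the other runs.

By Corollary~\ref{three}, $B$ is empty if all four selected points are climbs.
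So assume that at least one is a reset.
Each selected reset links two consecutive runs.

\smallskip
\textit{Case 1: Some run is linked by exactly one selected reset and contains no selected climb.}
This run enters only one coordinate of one selected point.
The other three points leave countably many $\Gamma'$, by Lemma~\ref{pencil}.
Each $\Gamma'$ is the graph of an injective function, so it determines that coordinate.

\smallskip
Outside Case~1, every maximal chain of linked runs has a selected climb in both of its end runs, and so uses at least three selected points.
Hence there is exactly one chain, it has one or two links, and only Cases~2--4 below remain.
In all of them $\Gamma'$ shares two points with $\Gamma_\theta$.
By Lemma~\ref{pencil}~(b) we may thus assume $\xi\neq1$.

For a pencil through two points of $\Gamma_\theta$ we write $z_k\defined z_{k,a(k)}$ and
\[
g_k\defined z_k^{-1}\bigl(b(k)z_k(\cdot)\bigr),\qquad g_k^{-1}=z_k^{-1}\bigl(z_k(\cdot)/b(k)\bigr).
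\]
The map $g_k^{-1}(x)$ is defined, analytic in $(k,x)$ and smaller than $x$ whenever $k\in I$, $x>0$ and $1+kx>0$.
The value $k_0\defined\xi/\sigma$ lies in $I$, and $g_{k_0}=f$.

\smallskip
\textit{Case 2: The chain has one link, and the fourth point is a climb in a third run.}
The three points of the chain leave countably many $\Gamma'$.
Each of them meets $\Gamma_\theta$ in finitely many points, so the third run has countably many admissible values.

\smallskip
\textit{Case 3: The chain has two links.}
Let $(p,f(p))$ and $(q,f(q))$ be the selected climbs in its first and last run.
On $B$ we have $p<q$, because all build-up curves lie above the diagonal.
Fix $p<q$ and take the pencil through these two points.
If $\Gamma'$ has index $k$, then following the path backwards gives
\begin{equation}\label{back}
p=f^{-i}\circ g_k^{-1}\circ f^{-j}\circ g_k^{-1}\circ f^{-l}(q),
\end{equation}
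where $i,j,l\geq0$ depend only on $S$ and the selected times.
Moreover, $k$ determines the middle run.
The right side of \eqref{back} is analytic on $I$.
If \eqref{back} holds for uncountably many $k$, it therefore holds at $k_0$, and then $q=f^{i+j+l+2}(p)$.
Such pairs $(p,q)$ form a null set.

\smallskip
\textit{Case 4: The chain has one link, and one of its runs contains two selected climbs.}
Let these have abscissae $p$ and $f^m(p)$ with $m\geq1$, and let $q$ be the abscissa of the selected climb in the other run.
Fix $p$ and take the pencil through the two climbs of the former run.
If $\Gamma'$ has index $k$, then $q=Q(k)$ and
\begin{equation}\label{third}
\Phi\bigl(\eta(k);Q(k),f(Q(k))\bigr)=0,
\end{equation}
where
\[
Q(k)\defined
\begin{cases}
f^{-i}\circ g_k^{-1}\circ f^{-l}(p)&\text{if the run of $q$ comes first},\\
f^{l}\circ g_k\circ f^{i}(p)&\text{if it comes second}.
\end{cases}
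\]
Here $l\geq0$ and $i\geq1$ are fixed, and $i>m$ in the second line.
Suppose that uncountably many $q$, hence uncountably many $k$, are admissible.
We claim that \eqref{third} then holds on a neighborhood of $k_0$.

In the first line $f(Q(k))<p$, so the left side of \eqref{third} is analytic on $I$ and the claim is immediate.
In the second line we must check that $Q$ stays defined.
Since $\Gamma'$ and $\Gamma_\theta$ share three points, Corollary~\ref{three} shows that $k_0$ and all admissible $k$ lie in the interval $I_+\defined I\cap(0,\infty)$.
In particular $D_\theta=(0,\infty)$.
For $k\in I_+$, the function $z_k$ maps $[0,\infty)$ onto $\{w\geq0:1+a(k)w>0\}$.
With $w(k)\defined z_k(f^i(p))$, the function $Q$ is thus defined and analytic on the open set
\[
O\defined\{k\in I_+:1+a(k)b(k)w(k)>0\}.
\]
Some component $O'$ of $O$ contains uncountably many admissible $k$, so \eqref{third} holds on all of $O'$.
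There $z_k(f(Q))=bz_k(Q)\geq b^2w$.
Hence $b^2w$ lies in the range of $z_k$, that is, $1+ab^2w>0$ on $O'$.
At an endpoint of $O'$ inside $I_+$ we would have $1+abw=0$, and so $1+ab^2w=1-b<0$, contradicting continuity.
Therefore $O'=I_+$, and the claim follows.

Now differentiate \eqref{third} at $k_0$.
The term containing $Q'$ vanishes, because $\Phi(\eta(k_0);x,f(x))=0$ for all $x$.
So the nonzero vector $\eta'(k_0)$ is orthogonal to $v(Q(k_0))$.
By the definition of the pencil it is also orthogonal to $v(p)$ and $v(f^m(p))$.
Since $Q(k_0)=f^N(p)$ with $N=\pm(i+l+1)\notin\{0,m\}$, we obtain
\[
\det\bigl(v(p),\,v(f^m(p)),\,v(f^N(p))\bigr)=0.
\]
This determinant is analytic in $p\in D_\theta$, and it is nonzero for small $p$ by Lemma~\ref{indep}.
Hence, for all but countably many $p$, only countably many $q$ are admissible.
\end{proof}

%-----------------------------------------------------------------------------------
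\section{Parameter Estimation}\label{SectEst}
%-----------------------------------------------------------------------------------

\subsection{Parameter Estimation for the ARGP Process}

\paragraph{\textit{The Four-Point Rule.}}
Define the stopping time
\[
T\defined\inf\{n:\text{a build-up curve contains four distinct points among }\Pi_1,\ldots,\Pi_n\}.
\]
Let $\hat\Gamma$ be the curve through the lexicographically first such quadruple at time $T$; it is unique by Corollary~\ref{three}.
If $\hat\Gamma$ is not a line, it determines $\hat\theta=(\hat\xi,\hat\sigma,\hat\beta)$.
If it is a line, it determines $\hat\xi=1$ and $\hat\beta$.
As functions of the quadruple these quantities have $\sigma$-compact graphs, so they are measurable.
Given only $X_0,\ldots,X_n$, we use them if $T\leq n$, and any default value otherwise.

Let $\tau$ be the time of the fourth climb.
Unlike $T$, it is defined in terms of the unknown parameter.

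\paragraph{\textit{Two Constants.}}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ with cdf $y/(1+y)$ on $(0,\infty)$, and put
\[
\alpha_n\defined P(Y_t<Y_{t-1}/\beta\ \text{ for }2\leq t\leq n),\qquad
\lambda(\beta)\defined(1-\beta)\inf_{n\geq1}\alpha_n^{1/n}.
\]
Since $\alpha_{m+n}\leq\alpha_m\alpha_n$, the infimum is a limit.
Confining all $Y_t$ to $(\beta^{1/2},\beta^{-1/2})$, and using $\alpha_2<1$, we see that
\[
(1-\sqrt\beta)^2\leq\lambda(\beta)<1-\beta.
\]
We also set
\[
\mathcal I(\beta)\defined2(1-\beta)\int_0^1\frac{u^2(1-u)}{\beta+(1-\beta)u}\,du.
\]

\begin{theorem}\label{main}
Let $\vartheta$ denote any one of the coordinates $\xi,\sigma,\beta$.
\begin{enumerate}
\item[(a)] For every $\theta\in\Theta$ we have $T=\tau$ and $\hat\Gamma=\Gamma_\theta$, $P_\theta$-almost surely.
Hence $\hat\theta=\theta$ if $\xi\neq1$, and $(\hat\xi,\hat\beta)=(\xi,\beta)$ if $\xi=1$.
Moreover,
\[
\E_\theta T\leq\frac4\beta,\qquad P_\theta(T>n)\leq\sum_{j=0}^3\binom nj\beta^j(1-\beta)^{n-j}.
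\]
\item[(b)] Let $\Theta_0\subset\Theta$ be open.
Let $T'$ be a stopping time of $\{X_t\}$ and $\vartheta'$ an estimator based on $X_0,\ldots,X_{T'}$, such that $P_\theta(T'<\infty,\ \vartheta'\neq\vartheta)=0$ for all $\theta\in\Theta_0$.
Then
\[
P_\theta(T'\geq T)=1\quad\text{for Lebesgue-almost every }\theta\in\Theta_0.
\]
\item[(c)] For every $\theta\in\Theta$,
\[
\lim_{n\to\infty}P_\theta(T>n)^{1/n}=\lambda(\beta).
\]
Conversely, for any estimators $\vartheta_n=\vartheta_n(X_0,\ldots,X_n)$ there is a countable set $C\subset\R$ such that
\[
P_\theta(\vartheta_n\neq\vartheta)\geq\lambda(\beta)^{n+1}\quad\text{for all $n$ and all $\theta$ with }\vartheta\notin C.
\]
\item[(d)] For $\xi=1$ and fixed $\beta$, the laws of $(X_0,\ldots,X_n)$ for different $\sigma$ are equivalent, and they are locally asymptotically normal in $\log\sigma$ with information $\mathcal I(\beta)$.
For $n\geq T$ let $x_r$ and $y_r$ be the first and last value of the $r$-th run of $X_0,\ldots,X_n$, as read off from $\hat\Gamma$.
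Then the equation
\begin{equation}\label{score}
\sum_r\Bigl(\frac{x_r}{\sigma+x_r}+\frac{y_r}{\sigma+y_r}-1\Bigr)=0
\end{equation}
has a unique positive root $\hat\sigma_n$.
This estimator is strongly consistent and asymptotically efficient, with
\[
\sqrt n\,(\hat\sigma_n-\sigma)\Longrightarrow\mathcal N\bigl(0,\sigma^2/\mathcal I(\beta)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{singular}
Suppose that $\Gamma_\theta\neq\Gamma_{\theta'}$.
The event $\{\Pi_t\in\Gamma_\theta\}$ has probability at least $\beta$ under $P_\theta$.
Under $P_{\theta'}$ it is null, by \eqref{density} and Corollary~\ref{three}.
So for $n\geq1$ the law of $(X_0,\ldots,X_n)$ is nowhere continuous in $\theta$ with respect to total variation.
The $L_2$-differentiability in Theorem~5.1~(a) of \citet{DKRS} can therefore refer only to the marginal family.

The same observation shows that exceptional sets in (b) and (c) cannot be avoided.
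For a given $\theta_0$ with shape different from $1$, a rule that also stops and reports $\theta_0$ as soon as some $\Pi_t$ lies on $\Gamma_{\theta_0}$ makes no additional errors, and it is faster at $\theta_0$.
This is the analog of superefficiency. \remaend
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) The first four climbs are distinct points of $\Gamma_\theta$, and no reset lies on $\Gamma_\theta$.
Proposition~\ref{nofalse} thus gives $T=\tau$ and $\hat\Gamma=\Gamma_\theta$, and Corollary~\ref{three} identifies the parameters.
Every $t$ with $U_t=1$ is a climb, so $\tau$ is at most the time of the fourth success in $\{U_t\}$.
This yields both bounds.

\smallskip
(b) Fix $n$ and write $\{T'=n\}=\{(X_0,\ldots,X_n)\in A\}$ with a Borel set $A$.
Let
\[
\Omega_\theta\defined\{x\in D_\theta^{n+1}:x_t<f_\theta(x_{t-1})\text{ for }1\leq t\leq n\},\qquad
\Omega\defined\bigcup_{\theta\in\Theta_0}\Omega_\theta.
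\]
We first show that $A\cap\Omega$ is Lebesgue null.
By \eqref{density} with $S=\emptyset$, the law of the path under $P_\theta$ has a positive density on $\Omega_\theta$.
Hence, for $\theta\in\Theta_0$, the estimator equals $\vartheta$ almost everywhere on $A\cap\Omega_\theta$.
So $A\cap\Omega_{\theta_1}\cap\Omega_{\theta_2}$ is null whenever $\theta_1,\theta_2\in\Theta_0$ differ in every coordinate.
Each $x\in\Omega$ lies in $\Omega_\theta$ for an open set of $\theta$, and thus in such an intersection with rational $\theta_1,\theta_2$.
This proves that $A\cap\Omega$ is null.
For $\theta\in\Theta_0$ the path lies in $\Omega$ almost surely, because lowering $\beta$ slightly raises $f$ strictly.

Next fix a set $S$ of climbs with $|S|\leq3$.
Let $\Xi(\theta,s)\in\R^{n+1}$ be the path with climbs at $S$ and with starting values $s\in D_\theta^{n+1-|S|}$.
The map $\Xi$ is analytic on a connected open set.
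Its derivative is onto whenever the vectors $\nabla_\theta f_\theta(x_{t-1})$, $t\in S$, are linearly independent.
Indeed, a prescribed increment $\dot x$ is attained by taking $\dot s_t=\dot x_t$ for $t\notin S$ and solving
\[
\nabla_\theta f_\theta(x_{t-1})\cdot\dot\theta=\dot x_t-f_\theta'(x_{t-1})\,\dot x_{t-1},\qquad t\in S.
\]
By Lemma~\ref{indep} the derivative is onto at some point, and by analyticity it is onto almost everywhere.
Consequently $\Xi^{-1}(A\cap\Omega)$ is null.
By Fubini's theorem and \eqref{density}, for almost every $\theta\in\Theta_0$ the event that $T'=n$ and the set of climbs is $S$ has probability zero.
Summing over $n$ and $S$ gives $P_\theta(T'<\tau)=0$ for almost every $\theta\in\Theta_0$, and $\tau=T$ by (a).

\smallskip
(c) There is no climb up to time $n$ if and only if $U_t=0$ and $\epsilon_t<f(\epsilon_{t-1})$ for $1\leq t\leq n$, where $\epsilon_0\defined X_0$.
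By \eqref{odds} this event has probability
\begin{equation}\label{noclimb}
(1-\beta)^n\alpha_{n+1}\geq\lambda(\beta)^{n+1},
\end{equation}
which is a lower bound for $P_\theta(\tau>n)$.
If the set of climbs is $S$ with $|S|\leq3$, the resets form at most four blocks of consecutive times, whose lengths $n_j$ sum to $n-|S|$.
Within a block we have $U_t=0$, and $\epsilon_t<f(\epsilon_{t-1})$ for consecutive times.
So $S$ has probability at most $\prod_j(1-\beta)^{n_j}\alpha_{n_j}$.
For any $\mu>\lambda(\beta)$ this is $O(\mu^n)$, uniformly in $S$.
There are $O(n^3)$ such sets $S$, and the limit follows.

For the converse, the sets $\{\vartheta_n=c\}\subset\R^{n+1}$, $c\in\R$, are disjoint for each $n$.
Hence the set $C$ of those $c$ for which one of them has positive Lebesgue measure is countable.
On the event that there is no climb, the path has a Lebesgue density.
If $\vartheta\notin C$, then $\vartheta_n\neq\vartheta$ almost surely on this event, and \eqref{noclimb} applies.

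\smallskip
(d) For $\xi=1$ we have $G(x)=x/(\sigma+x)$, and $f(x)=x/\beta$ does not involve $\sigma$.
So the laws are equivalent, and \eqref{density} is a likelihood for $\sigma$.
Let $l_t$ be the logarithm of its factor at time $t$, and let dots denote derivatives in $\log\sigma$.
At a climb this factor equals $(\sigma+X_{t-1})/(\sigma+X_t)$.
With $G_t\defined G(X_t)$ and $H_t\defined G_t(1-G_t)$ we find
\[
(\dot l_t,\,-\ddot l_t)=
\begin{cases}
(G_t-G_{t-1},\ H_t-H_{t-1})&\text{at a climb},\\
(2G_t-1,\ 2H_t)&\text{at a reset and at }t=0.
\end{cases}
\]
These derivatives, and the third ones, are uniformly bounded.
Differentiating the total mass of the transition law once and twice shows that $\{\dot l_t\}_{t\geq1}$ is a martingale difference sequence and that $\E\dot l_1^2=-\E\ddot l_1$.
As $\E H_1=\E H_0$,
\[
-\E\ddot l_1=\E\bigl[(H_0+H_1)\,\Jc(1\text{ is a reset})\bigr].
\]
At a reset, $(G_0,G_1)$ has density $1-\beta$ on the set of $(u,u')\in(0,1)^2$ with $u'<u/(\beta+(1-\beta)u)$.
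This set is invariant under $(u,u')\mapsto(1-u',1-u)$.
The two terms therefore contribute equally, and $-\E\ddot l_1=\mathcal I(\beta)$.

Stationary ergodic martingale differences with finite variance satisfy the central limit theorem \citep{Bi61}.
Together with the ergodic theorem this gives
\begin{equation}\label{lan}
n^{-1/2}\sum_{t=0}^n\dot l_t\Longrightarrow\mathcal N(0,\mathcal I(\beta)),\qquad
-n^{-1}\sum_{t=0}^n\ddot l_t\to\mathcal I(\beta)\quad\text{a.s.}
\end{equation}
A Taylor expansion now yields local asymptotic normality.

The score telescopes along each run, so $\sum_t\dot l_t$ is the left side of \eqref{score}.
It decreases strictly in $\sigma$ from a positive to a negative value, and hence has a unique root.
Evaluated at any $\sigma'$ and divided by $n$, it converges almost surely.
The limit vanishes at the true scale, and it is strictly decreasing by the formula for $-\E\ddot l_1$ with $H_t$ evaluated at $\sigma'$.
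This proves strong consistency.
Expanding the score about the true value, we obtain
\[
\sqrt n\,(\log\hat\sigma_n-\log\sigma)=\mathcal I(\beta)^{-1}n^{-1/2}\sum_{t=0}^n\dot l_t+o_P(1).
\]
This is the expansion of an efficient estimator, and \eqref{lan} gives the limit law.
\end{proof}

\subsection{Parameter Estimation from Rounded Data}\label{SectRound}

The four-point rule needs exact observations.
The gain over the rate $n^{-1/2}$ does not: with perturbed data, the error is of the order of the perturbation.

\begin{proposition}\label{round}
Let $K\subset\{\theta\in\Theta:\xi\neq1\}$ be compact.
There are estimators $\bar\theta_n$ and constants $C,c,\delta_0>0$ such that, for every $\theta\in K$, the following holds with $P_\theta$-probability at least $1-Ce^{-cn}$.
For all $\delta\in[0,\delta_0]$ and all data $\bar X_0,\ldots,\bar X_n$ with $|\bar X_t-X_t|\leq\delta X_t$,
\[
|\bar\theta_n(\bar X_0,\ldots,\bar X_n)-\theta|\leq C\delta.
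\]
\end{proposition}
The estimator does not use $\delta$.
The order $\delta$ is optimal when $K$ has interior points, since $\{(1+\delta)X_t\}$ is an ARGP process with scale $(1+\delta)\sigma$.
\begin{proof}
Choose four disjoint nondegenerate compact intervals $J_1,\ldots,J_4\subset(0,\infty)$, so close to $0$ that they lie in $D_\theta$ and Lemma~\ref{indep} applies to their points, for all $\theta\in K$.
There is a constant $C_0$ such that
\begin{equation}\label{lip}
|\theta-\theta'|\leq C_0\max_{i}|f_\theta(x_i)-f_{\theta'}(x_i)|\quad\text{for all }\theta,\theta'\in K,\ x_i\in J_i.
\end{equation}
Otherwise, by compactness, we would find either two distinct parameters whose curves share four points, or a unit vector orthogonal to $\nabla_\theta f_\theta$ at four such points.
The first contradicts Corollary~\ref{three}, and the second Lemma~\ref{indep}.

Let $\bar\theta_n$ be a measurable minimizer over $\theta'\in K$ of $\max_i|m_i(\theta')|$, where
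\[
m_i(\theta')\defined\max\{\bar X_t-f_{\theta'}(\bar X_{t-1}):1\le t\leq n,\ \bar X_{t-1}\in J_i\}.
\]
If one of these sets is empty, use a default value.

Consider the event that, for each $i$, some climb up to time $n$ has its abscissa in the middle third of $J_i$.
Its probability is at least $1-Ce^{-cn}$ by Lemma~\ref{wait}.
Indeed, starting from $Z_t\geq z$, a bounded number of steps with $U_s=1$ takes the process above $J_i$.
A reset into the middle third, followed by a climb, then has probability bounded away from zero.

On this event, and for small $\delta_0$, there is a constant $C_1$ such that $\bar X_t-f_\theta(\bar X_{t-1})\leq C_1\delta$ whenever $\bar X_{t-1}\in J_i$, and at climbs the same bound holds in absolute value.
So $|m_i(\theta)|\leq C_1\delta$ for all $i$, and hence $|m_i(\bar\theta_n)|\leq C_1\delta$.
It follows that $f_\theta-f_{\bar\theta_n}\geq-2C_1\delta$ at the point of $J_i$ where $m_i(\bar\theta_n)$ is attained.
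Likewise $f_\theta-f_{\bar\theta_n}\leq2C_1\delta$ at the perturbed abscissa of a climb in $J_i$.
By continuity, $|f_\theta-f_{\bar\theta_n}|\leq2C_1\delta$ at some $x_i\in J_i$.
Now apply \eqref{lip}.
\end{proof}

\subsection{Threshold Estimation for the TARGP Process}\label{SectThresh}

Let $\tilde\epsilon_t\sim G$ and $W_t\sim{\rm Bernoulli}(\gamma)$, $t\geq0$, be independent of each other and of the variables defining $\{X_t\}$.
The truncated (TARGP) process of \citet{DKRS} is
\[
V_t\defined(\tilde X_t-u)_+,\qquad\tilde X_t\defined(1-W_t)\tilde\epsilon_t+W_tX_t.
\]
For $u=0$ it is their modified (MARGP) process.
We observe only $\{V_t\}$, and we take $\theta\in\Theta$, $\gamma\in(0,1]$ and $u\geq0$ with $G(u)<1$ as unknown.
Define the \textit{shifted curves}
\[
\Gamma_{\theta,u}\defined\{(x,y)\in(0,\infty)^2:(x+u,y+u)\in\Gamma_\theta\}.
\]
Let $\tilde T$ be the first $n$ at which a shifted curve contains eleven distinct points $(V_{t-1},V_t)$ with $t\leq n$.

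\begin{proposition}\label{thresh}
The time $\tilde T$ has an exponential tail.
Almost surely, every shifted curve $\Gamma_{\theta',u'}$ that contains eleven distinct observed points has $u'=u$ and $\Gamma_{\theta'}=\Gamma_\theta$.
Hence $u$, $\xi$ and $\beta$ are recovered exactly at time $\tilde T$, and so is $\sigma$ if $\xi\neq1$.
\end{proposition}
We do not claim that the number eleven is minimal.
\begin{proof}
Excesses of the GPD over $u$ are generalized Pareto with shape $\xi$ and scale $\sigma_u\defined\sigma+\xi u$.
By \eqref{odds}, the curve $\Gamma_{\theta,u}$ is therefore given by
\[
z_{k,a}(y)=b\,z_{k,a}(x)+\sigma_u(b-1)G(u),\qquad(k,a,b)=(\xi/\sigma_u,1/\sigma_u,1/\beta).
\]
The constant term vanishes only for $u=0$.
For $u_1\leq u_2$, translation by $(u_1,u_1)$ maps $\Gamma_{\theta_1,u_1}\cap\Gamma_{\theta_2,u_2}$ into $\Gamma_{\theta_1}\cap\Gamma_{\theta_2,u_2-u_1}$.
By Proposition~\ref{count}, five common points thus force $u_1=u_2$ and $\Gamma_{\theta_1}=\Gamma_{\theta_2}$.

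Suppose that a shifted curve $\Gamma'\neq\Gamma_{\theta,u}$ contains eleven distinct observed points.
At least seven of them are not on $\Gamma_{\theta,u}$.
Let $t$ be the time of the last of these.
Then at least five have times at most $t-2$, and they determine $\Gamma'$ as a measurable function of $V_0,\ldots,V_{t-2}$.
Since $(V_{t-1},V_t)$ is not on $\Gamma_{\theta,u}$, there are three possibilities:
\begin{itemize}
\item $W_t=0$, and the point is $(\tilde X_{t-1}-u,\,\tilde\epsilon_t-u)$;
\item $W_t=1$ and $W_{t-1}=0$, and the point is $(\tilde\epsilon_{t-1}-u,\,X_t-u)$;
\item $W_t=W_{t-1}=1$ and $t$ is a reset, and the point is $(X_{t-1}-u,\,\epsilon_t-u)$.
\end{itemize}
In each of these three random pairs, the displayed innovation has a continuous law and is independent of the vector formed by $V_0,\ldots,V_{t-2}$ and the other coordinate.
As $\Gamma'$ is the graph of an injective function, the pair lies on it with probability zero.
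A countable union over the times involved proves the second assertion.

For the first, apply Lemma~\ref{wait} to the events
\[
A_t\defined\{X_{t-11}>u,\ U_s=W_s=1\text{ for }t-11\leq s\leq t\},\qquad t\geq12,
\]
with $A_t\defined\emptyset$ for $t<12$.
Each $A_t$ implies $\tilde T\leq t$.
Starting from $Z_t\geq z$, a sufficiently long string of steps with $U_s=W_s=1$ produces one of them.
\end{proof}

%-----------------------------------------------------------------------------------
\section{Conclusion}\label{SectConcl}
%-----------------------------------------------------------------------------------

For every real shape other than $1$, the ARGP process reveals all of its parameters at its fourth climb, and at almost every parameter it does not do so earlier.
The only parameter that is subject to the usual $n^{-1/2}$ theory is the scale at $\xi=1$.
In the truncated model the threshold is recovered exactly as well.
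The switching probability $\gamma$ does not affect the build-up curve and is not treated here.

These results depend on the build-up being deterministic, and they make that assumption easy to falsify: a moderately long series with no four pairs on a common curve, up to recording accuracy, is very unlikely to be an ARGP path unless $\beta$ is small.
The optimal stopping time for the truncated model remains open.

\end{document}
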